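\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2.6cm,right=2.6cm,top=3cm,bottom=3.5cm]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\sfn}{\mathsf{n}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\sfq}{\mathsf{q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

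\begin{document}

\title[Recovery of all spikes from $o(N^{p-2})$ samples]{Gradient flow recovers all spikes from $o(N^{p-2})$ samples, whatever the signs at initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Multi-spiked tensor PCA, Gradient flow dynamics, Permutation recovery, Critical window}

\begin{abstract}
We study gradient flow for the multi-spiked tensor model of order $p\ge3$ in dimension $N$, started from a uniformly random point. Ben Arous, Gerbelot and Piccolo proved that $M\gg N^{p-1}$ samples suffice to recover the $r$ spikes up to a permutation, provided that $p$ is even or the initial correlations have favorable signs. We prove that the same flow recovers all $r$ spikes, with probability tending to one, from $o(N^{p-2})$ samples, for every $p$ and with no condition on the signs. We also determine the recovered permutation and the recovery times when $M$ is of order $N^{p-2}$ or larger. They are given by a greedy selection among $r^2$ independent random clocks. When $M$ is of order $N^{p-2}$, these clocks are the explosion times of a scalar equation with memory, and the initial correlations no longer determine the permutation.
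\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The spiked tensor model of Montanari and Richard~\cite{MR} is a standard test of what gradient methods can achieve on a random nonconvex landscape. For one spike, Ben Arous, Gheissari and Jagannath~\cite{BGJ} showed that gradient flow succeeds with $N^{\alpha}$ samples for every $\alpha>p-2$. Ben Arous, Gerbelot and Piccolo~\cite{BGP} studied $r$ orthogonal spikes. They proved that the first spike is recovered under the same condition, and that further spikes are recovered one after the other when $M\gg N^{p-1}$, in an order read off from the initial correlations. When $p$ is odd their procedure stops once the positive initial correlations are used up, so that only some of the spikes are covered.

These works treat the noise as an obstacle that the signal has to dominate. We show that the noise also helps. It keeps the estimators moving, so that their correlations with the spikes are renewed over time, and eventually some correlation becomes large enough for the signal to take over. As a result an arbitrarily small multiple of $N^{p-2}$ samples is enough to recover every spike, and unfavorable initial signs only cause a delay.

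\subsection{Model}

We use the setting of~\cite{BGP}. Fix $p\ge3$, $r\ge1$ and signal-to-noise ratios $\lambda_1\ge\dots\ge\lambda_r>0$. The spikes $\boldsymbol v_1,\dots,\boldsymbol v_r\in\R^N$ are orthogonal and have norm $\sqrt N$. One observes $M$ independent copies of $\sum_i\lambda_i\sqrt N(\boldsymbol v_i/\sqrt N)^{\otimes p}+\boldsymbol W$, where $\boldsymbol W$ has i.i.d.\ standard Gaussian entries. The estimator $\bX=[\boldsymbol x_1,\dots,\boldsymbol x_r]$ ranges over $\mathcal S_{N,r}=\{\bX\in\R^{N\times r}:\bX^\top\bX=N\boldsymbol I_r\}$. The empirical risk of maximum likelihood estimation has the law of
\[
\mathcal R(\bX)=\frac{N^{-\frac{p-1}2}}{\sqrt M}\sum_{j}\lambda_j\ip{\boldsymbol W}{\boldsymbol x_j^{\otimes p}}-N\sum_{i,j}\lambda_i\lambda_j\,m_{ij}(\bX)^p,
\qquad m_{ij}(\bX)=\frac{\ip{\boldsymbol v_i}{\boldsymbol x_j}}N .
\]

\subsection{Gradient flow dynamics}

With $\hat\nabla$ denoting the Euclidean gradient, the flow is
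\begin{equation}\label{eq:GF}
\frac{\mathrm d\bX_t}{\mathrm dt}=-\nabla\mathcal R(\bX_t),\qquad
\nabla\mathcal R=\hat\nabla\mathcal R-\frac1{2N}\bX\big(\bX^\top\hat\nabla\mathcal R+\hat\nabla\mathcal R^\top\bX\big).
\end{equation}
The initial point $\bX_0$ is uniform on $\mathcal S_{N,r}$ and independent of $\boldsymbol W$, and $\PP$ is their joint law. We never condition on the signs of the $m_{ij}(\bX_0)$. Throughout,
\[
d=p-1,\qquad \kappa=p\sqrt{M/N^{p-2}} .
\]

\subsection{Main results}

\begin{thm}[Recovery of all spikes]\label{thm:main}
Let $T_N\to\infty$ arbitrarily slowly. There is a sequence $\alpha_N\to0$ such that, if $M\ge\alpha_NN^{p-2}$, then for every $\varepsilon>0$,
\[
\lim_{N\to\infty}\PP\Big(\exists\,\pi\in S_r:\ \inf_{t\ge T_N\sqrt M}\ \min_{1\le j\le r}\ m_{\pi(j)j}(\bX_t)^p\ge1-\varepsilon\Big)=1 .
\]
\end{thm}

The power $p$ accounts for the sign ambiguity when $p$ is even. Theorem 1.1 of~\cite{BGP} assumes $M\gg N^{p-1}$ and conditions on all $r^2$ initial correlations being positive. Theorem~\ref{thm:main} saves more than a factor $N$ in samples and removes the conditioning. For $M\le N^{p-2}$ the runtime is the same as in~\cite{BGP}, namely any $T_0\gg N^{(p-2)/2}$. Already for $r=1$, the theorem improves on the gradient flow guarantee of~\cite{BGJ} in both respects.

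To identify the permutation and the recovery times we need the mean-field description of the flow without signal~\cite{CHS,CK}. It consists of a symmetric correlation function $Q$ and a response function $R$, with $Q(t,t)=R(t,t)=1$ and $R(t,s)=0$ for $t<s$, which solve
\begin{equation}\label{eq:CK}
\begin{aligned}
\partial_tQ(t,s)&=\big(\cL Q(\cdot,s)\big)(t)+p\int_0^sQ(t,a)^dR(s,a)\dd a &&(s,t\ge0),\\
\partial_tR(t,s)&=\big(\cL R(\cdot,s)\big)(t)&&(t\ge s),
\end{aligned}
\end{equation}
where
\[
(\cL f)(t)=-\mu(t)f(t)+pd\int_0^tQ(t,a)^{d-1}R(t,a)f(a)\dd a,\qquad
\mu(t)=p^2\int_0^tQ(t,a)^dR(t,a)\dd a .
\]
This system has a unique solution (Lemma~\ref{lem:CK}). Let $\gamma$ be a standard Gaussian variable, and let $\xi$ be an independent continuous centered Gaussian process with covariance $pQ(t,s)^d$. For $\nu>0$, let $\zeta(\nu;\gamma,\xi)$ be the explosion time of
\begin{equation}\label{eq:U}
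\dot U=\nu U^{d}+\cL U+\xi,\qquad U(0)=\gamma .
\end{equation}

\begin{defn}[Clocks]\label{def:clocks}
Let $(\gamma_{ij},\xi_{ij})_{1\le i,j\le r}$ be independent copies of $(\gamma,\xi)$. If $\kappa\to\kappa_\infty\in(0,\infty)$, set
\[
\tau_{ij}=\lambda_j^{-1}\zeta(\kappa_\infty\lambda_i;\gamma_{ij},\xi_{ij}).
\]
If $\kappa\to\infty$, set
\[
\tau_{ij}=\begin{cases}
\big((p-2)\kappa\lambda_i\lambda_j\gamma_{ij}^{p-2}\big)^{-1}&\text{if }\gamma_{ij}^p>0,\\[2pt]
\int_\R\big(\kappa\lambda_i\lambda_ju^d+\lambda_j\xi_{ij}(0)\big)^{-1}\dd u&\text{if }\gamma_{ij}^p<0\text{ and }\xi_{ij}(0)>0,\\[2pt]
\lambda_j^{-1}\inf\{t:\xi_{ij}(t)>0\}&\text{if }\gamma_{ij}^p<0\text{ and }\xi_{ij}(0)<0.
\end{cases}
\]
For $k=1,\dots,r$, let $(i_k^*,j_k^*)$ minimize $\tau_{ij}$ over $i\notin\{i_1^*,\dots,i_{k-1}^*\}$ and $j\notin\{j_1^*,\dots,j_{k-1}^*\}$. This is the greedy maximum selection of~\cite{BGP}, applied to the matrix $(1/\tau_{ij})$.
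\end{defn}

\begin{thm}[Permutation and recovery times]\label{thm:clocks}
Suppose that $\kappa\to\kappa_\infty\in(0,\infty]$ along a sequence $N\to\infty$. The correlation processes and the variables $(\gamma_{ij},\xi_{ij})$ can be constructed on one probability space so that the following holds almost surely. All clocks are finite, and $\sqrt Nm_{ij}(\bX_0)\to\gamma_{ij}$. For every $\varepsilon\in(0,1)$, all large $N$ and every $k\le r$,
\begin{align*}
|m_{i_k^*j_k^*}(\bX_t)|&\le\varepsilon&&\text{for all }t\le(1-\varepsilon)\sqrt M\,\tau_{i_k^*j_k^*},\\
m_{i_k^*j_k^*}(\bX_t)^p&\ge1-\varepsilon&&\text{for all }t\ge(1+\varepsilon)\sqrt M\,\tau_{i_k^*j_k^*},
\end{align*}
and the other $r^2-r$ correlations stay in $[-\varepsilon,\varepsilon]$ at all times.
\end{thm}

When $M\gg N^{p-2}$, the three kinds of clocks have orders $\kappa^{-1}\ll\kappa^{-1/d}\ll1$. Those of the first kind select exactly the pairs found in~\cite{BGP}, at times of order $N^{(p-2)/2}$. Thus Theorem~\ref{thm:clocks} contains Theorems 1.1, 1.3 and 1.6 of~\cite{BGP}. The other two kinds occur only for odd $p$ and account for the remaining spikes. In particular, the trapping of negative correlations at the equator described in~\cite[Remark 1.7]{BGP} is temporary.

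\begin{rmk}\label{rmk:perm}
When $\kappa_\infty<\infty$, each clock is arbitrarily small with positive probability conditionally on $(\gamma_{ij})$, by Lemma~\ref{lem:clocks}. Every permutation then has positive conditional probability in the limit. So for $r\ge2$ the selection rule of~\cite{BGP} is valid for $M\gg N^{p-2}$ and fails for $M$ of order $N^{p-2}$.
\end{rmk}

The sequence $\alpha_N$ comes from a diagonal argument, and we obtain no explicit rate for it. The next statement shows that it must depend on $T_N$, and that the factor $T_N$ cannot be removed from the runtime.

\begin{prop}\label{prop:lower}
There is a constant $C$ such that, if $T_N\ge1$ and $Me^{CT_N}\ll N^{p-2}$, then $\sup_{t\le T_N\sqrt M}\max_{i,j}|m_{ij}(\bX_t)|\to0$ in probability.
\end{prop}

\subsection{Related works}

Sequential elimination and greedy selection are due to Ben Arous, Gerbelot and Piccolo~\cite{BGP,BGPL,BGPS}. They reach the exponent $p-2$ for all spikes with online SGD~\cite{BGPS}, which uses a fresh sample at every step, and leave it open for Langevin dynamics and gradient flow~\cite{BGPL,BGP}. The closest precedent for going below $N^{p-2}$ is the work of Wu and Zhou~\cite{WZ}. They show that power iteration with one spike succeeds a polylogarithmic factor below this scale, because its iterates receive nearly fresh noise. Gradient flow slows down as it descends, so renewal of the noise needs a different argument. A helpful role of the noise in power iteration was also observed numerically in~\cite{OTR}. Other algorithms work at the much smaller scale $N^{(p-2)/2}$, for instance sum-of-squares methods~\cite{HSS} and the annealed and averaged Langevin dynamics of Das and Schramm~\cite{DS}. Our subject is the unmodified flow~\eqref{eq:GF}.

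The equations~\eqref{eq:CK} are due to Crisanti, Horner and Sommers~\cite{CHS} and Cugliandolo and Kurchan~\cite{CK}. For Langevin dynamics they were established in~\cite{BDG}, see also~\cite{DGM,Sel}, and versions with a spike are used in~\cite{SM}. We need a zero-temperature version with a rate, which we derive in the appendix. We also need the decay $Q(t,s)\to0$ as $t\to\infty$. This is part of the weak ergodicity breaking picture of~\cite{CK}, and we include a short proof. It passes through the threshold energy $2\sqrt{(p-1)/p}$, which Sellke~\cite{Sel} showed to be the limiting energy of Langevin dynamics as the temperature tends to zero. Our upper bound on the energy is a discrete form of the algorithmic threshold of Subag~\cite{Sub} and Huang and Sellke~\cite{HS}. The decomposition into orthogonal increments behind it is inspired by incremental message passing~\cite{AMS}. The use of rotation invariance to control the flow without signal goes back to~\cite{BGJ}.

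\subsection{Outline of proofs}

Until it finds a spike, each column of $\bX_t$ stays very close to a spherical gradient flow driven by the noise alone. That flow does not depend on the spikes. Linearizing around it shows that $\sqrt Nm_{ij}$ approximately solves~\eqref{eq:U}, with independent inputs for different pairs $(i,j)$.

When one of these scalar equations explodes, the corresponding column moves to its spike in a very short time. It moves almost within a plane, and the force it exerts on the other columns is almost invisible in the directions of the remaining spikes. The equations of the remaining pairs therefore continue unchanged, which gives the greedy rule.

It remains to see that~\eqref{eq:U} explodes almost surely, however small $\nu$ is. Adding a fixed large multiple of $Q(t,\cdot)$ to the Gaussian input forces an explosion near time $t$. Since $Q(t,s)\to0$, this shift has a vanishing effect on any given event as $t\to\infty$. Hence the event of no explosion has probability zero.

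\subsection{Overview}

Section~\ref{sec:main} states two deterministic propositions and deduces the theorems from them. Section~\ref{sec:prelim} studies the limiting equations and the evolution of the correlations. Section~\ref{sec:proofs} proves the propositions. Appendix~\ref{app} contains the concentration estimates.

\section{Main results}\label{sec:main}

We pass to unit vectors and speed up time by setting $v_i=\boldsymbol v_i/\sqrt N$, $x_j(t)=\boldsymbol x_j(\sqrt M\,t)/\sqrt N$ and $m_{ij}(t)=\ip{v_i}{x_j(t)}$. From now on $\nabla$ is the Euclidean gradient. Let
\[
h(x)=-N^{-1/2}\ip{\boldsymbol W}{x^{\otimes p}},\qquad F(x)=\nabla h(x)-ph(x)x,\qquad \beta=p\sqrt M=\kappa N^{\frac{d-1}2}.
\]
On the unit sphere $F$ is the spherical gradient of $h$. Equation~\eqref{eq:GF} becomes
\begin{equation}\label{eq:flow}
\dot x_j=\lambda_jF(x_j)+f_j,\qquad f_j=\sum_iB_{ij}v_i-\sum_l\Lambda_{lj}x_l,\qquad B_{ij}=\beta\lambda_i\lambda_jm_{ij}^d,
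\end{equation}
with the symmetric matrices
\[
\Lambda_{lj}=\Lambda^0_{lj}+\frac12\sum_i(m_{il}B_{ij}+m_{ij}B_{il}),\qquad
\Lambda^0_{lj}=\frac{\mathbf 1_{l\ne j}}2\big(\lambda_j\ip{x_l}{\nabla h(x_j)}+\lambda_l\ip{x_j}{\nabla h(x_l)}\big).
\]
By rotation invariance, the correlations have the same law if the initial frame is deterministic and $V=[v_1,\dots,v_r]$ is a uniform orthonormal frame independent of $\boldsymbol W$. We adopt this point of view.

We use the scales
\[
\omega=N^{1/20},\qquad\theta=\omega N^{-1/2},\qquad\eta=\omega^2N^{-1/2},\qquad
\sigma(t)=(1+\kappa t)^{-\frac1{d-1}}+\kappa^{-\frac1d}.
\]
The function $\sigma$ will bound the order of $\sqrt Nm_{ij}(t)$ for a pair that is still waiting. It is of order one when $\kappa$ is. It is decreasing, and for $\kappa\ge\kappa_0>0$,
\begin{equation}\label{eq:sigma}
\sigma\le C(\kappa_0),\qquad\kappa\sigma^d\ge1,\qquad|\dot\sigma|\le\kappa\sigma^d,\qquad
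\kappa\sigma^{d-1}\ge\frac1{t+1/\kappa},\qquad\int_0^T\kappa\sigma^d\le C(T).
\end{equation}

\subsection{Conditions on the data}

Let $z_j$ be the flow without signal and $J_j$ its linearization:
\[
\dot z_j=\lambda_jF(z_j),\quad z_j(0)=x_j(0),\qquad
\partial_tJ_j(t,s)=\lambda_jDF(z_j(t))J_j(t,s),\quad J_j(s,s)=I .
\]
Set $R_j(t,s)=R(\lambda_jt,\lambda_js)$, and define $\cL_j$ by $\cL_j[f(\lambda_j\cdot)](t)=\lambda_j(\cL f)(\lambda_jt)$. Then $\partial_tR_j(\cdot,s)=\cL_jR_j(\cdot,s)$ on $[s,\infty)$. Finally, let
\[
g^N_{ij}=\sqrt N\ip{v_i}{z_j},\qquad\xi^N_{ij}=\dot g^N_{ij}-\cL_jg^N_{ij}.
\]

\begin{defn}
The data are \emph{regular up to time $T$} if the following conditions hold.
\begin{itemize}
\item[(C0)] On the unit ball, $h$ and its first three derivatives have operator norm at most $K_0$.
\item[(C1)] On $[0,T]$, for all $i$ and $j$ and all $l\ne j$, the quantities $\ip{v_i}{z_j}$, $\ip{v_i}{\nabla h(z_j)}$, $\ip{z_j}{\nabla h(v_i)}$ and $\ip{z_l}{\nabla h(z_j)}$ have modulus at most $\theta$.
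\item[(C2)] For $s\le t\le T$, $s'\le T$, $\iota\in\{0,1\}$ and all $i,j,k,l$,
\[
\big|\ip{v_i}{\partial_t^\iota J_j(t,s)v_k}-\delta_{ik}\partial_t^\iota R_j(t,s)\big|\le\theta,\qquad
\big|\ip{v_i}{\partial_t^\iota J_j(t,s)z_l(s')}\big|\le\theta .
\]
\end{itemize}
\end{defn}

These conditions do not involve $M$. The next lemma is proved in Appendix~\ref{app}.

\begin{lem}\label{lem:regular}
There is $K_0=K_0(p)$ such that, for every $T$, the data are regular up to time $T$ with probability $1-o(1)$. Moreover, $(g^N_{ij}(0),\xi^N_{ij})_{i,j}$ converges in law to $(\gamma_{ij},\lambda_j\xi_{ij}(\lambda_j\cdot))_{i,j}$, for the topology of locally uniform convergence.
\end{lem}

\subsection{Main results in deterministic form}

A \emph{matching} is a set of pairs $(i,j)$ with distinct rows $i$ and distinct columns $j$. A row or column is \emph{free} if it contains no pair of the matching.

\begin{defn}[Selections]
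Let $\cP_0=\emptyset$ and $t_0=0$. Given the matching $\cP_n$, let $\cA_n$ be the set of pairs whose row and column are both free, and set
\[
t_{n+1}=\inf\Big\{t\ge t_n:\max_{(i,j)\in\cA_n}|m_{ij}(t)|\ge\eta\sigma(t)\Big\},\qquad t_{r+1}=\infty .
\]
If $t_{n+1}<\infty$, we obtain $\cP_{n+1}$ by adding to $\cP_n$ a maximizing pair $(i_{n+1},j_{n+1})$. This selection is \emph{clean} if, at time $t_{n+1}$, we have $m_{i_{n+1}j_{n+1}}^p>0$ and $|m_{ij}|\le\theta\sigma$ for all other pairs of $\cA_n$.
\end{defn}

\begin{prop}[Sequential elimination]\label{prop:elim}
Fix $\kappa_0,T>0$. There is a constant $C$ such that the following holds for $N\ge C$ and all $\kappa\ge\kappa_0$. Suppose that the data are regular up to time $T+1$, that $t_n\le T$ for some $0\le n\le r$, and that the first $n$ selections are clean.
\begin{itemize}
\item[(a)] For each $1\le k\le n$ there is $s_k\in[t_k,\,t_k+C\omega^{-2}(t_k+1/\kappa)]$ such that $m_{i_kj_k}^p\ge1-C/N$ on $[s_k,t_{n+1})$. All correlations outside $\cP_n$ have modulus at most $C\eta$ on $[0,t_{n+1})$.
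\item[(b)] For $(i,j)\in\cA_n$, the function $u=\sqrt Nm_{ij}$ satisfies on $[0,t_{n+1}\wedge T]$
\begin{equation}\label{eq:scalar}
\dot u=\kappa\lambda_i\lambda_ju^d+\cL_ju+\xi^N_{ij}+e_1+e_2,\qquad\sup|e_1|+\int\frac{|e_2|}\sigma\le\frac C\omega .
\end{equation}
\end{itemize}
\end{prop}

\begin{prop}[Escape times]\label{prop:escape}
Suppose that $\kappa\to\kappa_\infty\in(0,\infty]$. For almost every $(\gamma_{ij},\xi_{ij})$ the following holds. Let $u=u_N$ satisfy~\eqref{eq:scalar} on $[0,\bar t_N]\subset[0,T]$, where $u(0)\to\gamma_{ij}$ and $\xi^N_{ij}\to\lambda_j\xi_{ij}(\lambda_j\cdot)$ uniformly on $[0,T]$. Then for every $\varepsilon\in(0,1)$ there is $L$ such that, for all large $N$,
\begin{itemize}
\item[(i)] $\bar t_N\le(1+\varepsilon)\tau_{ij}$;
\item[(ii)] $|u|\le L\sigma$ on $[0,\bar t_N\wedge(1-\varepsilon)\tau_{ij}]$;
\item[(iii)] $u^p>0$ whenever $|u|\ge L\sigma$.
\end{itemize}
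\end{prop}

Both propositions are proved in Section~\ref{sec:proofs}. We now deduce the theorems.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:clocks}}]
By Lemma~\ref{lem:regular} there is $T_N'\to\infty$ such that the data are regular up to time $T_N'$ with probability $1-o(1)$. Apply Skorokhod's representation theorem to the indicator of this event together with $(g^N_{ij}(0),\xi^N_{ij})_{i,j}$, and sample $(\boldsymbol W,V)$ from its conditional law. Then, almost surely, the convergence in Lemma~\ref{lem:regular} holds and the data are regular up to any fixed time for all large $N$.

The clocks are independent. By Lemma~\ref{lem:clocks} they are finite, and on each of the scales $\kappa^{-1}$, $\kappa^{-1/d}$ and $1$ their laws have no atoms. Hence for almost every realization there are $c,T,\varepsilon_0>0$ with the following properties for large $N$. We have $c/\kappa\le\tau_{ij}\le T/2$, and the intervals $[(1-\varepsilon_0)\tau_{ij},(1+\varepsilon_0)\tau_{ij}]$ are disjoint and appear in an order independent of $N$. Fix such a realization and $\varepsilon<\varepsilon_0\wedge1$.

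Suppose that the first $n<r$ selections are clean, occur before $T$, and agree with Definition~\ref{def:clocks}. Let $(k,l)=(i^*_{n+1},j^*_{n+1})$. By Proposition~\ref{prop:elim}(b), Proposition~\ref{prop:escape} applies to every pair of $\cA_n$ with $\bar t_N=t_{n+1}\wedge T$. By (i), $t_{n+1}\le(1+\varepsilon)\tau_{kl}<T$. By (ii), every other pair of $\cA_n$ satisfies $|m_{ij}|\le L\sigma N^{-1/2}\le\theta\sigma$ at time $t_{n+1}$. So the selected pair is $(k,l)$, and (ii) also gives $t_{n+1}\ge(1-\varepsilon)\tau_{kl}$. By (iii) the selection is clean.

By induction this holds for all $r$ selections. Since $\varepsilon$ is arbitrary, Proposition~\ref{prop:elim}(a) with $n=r$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $P_N(M,\varepsilon)$ be the probability in the statement. In Theorem~\ref{thm:clocks} the clocks are almost surely bounded in $N$. Hence $P_N\to1$ along every sequence on which $M/N^{p-2}$ converges in $(0,\infty]$. Since $[\alpha,\infty]$ is compact, $\inf_{M\ge\alpha N^{p-2}}P_N(M,\varepsilon)\to1$ for all $\alpha,\varepsilon>0$. Choose $N_1<N_2<\cdots$ such that this infimum, with $\alpha=\varepsilon=1/k$, is at least $1-1/k$ for $N\ge N_k$. Set $\alpha_N=1/k$ for $N_k\le N<N_{k+1}$.
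\end{proof}

\section{Preliminary results}\label{sec:prelim}

\subsection{Loss of memory in the mean-field equations}

The following properties are inherited from the finite-dimensional flow and are proved in Appendix~\ref{app}.

\begin{lem}\label{lem:CK}
The system~\eqref{eq:CK} has a unique solution with $Q$ continuous and $R$ continuous on $\{t\ge s\}$. The kernel $Q$ is positive semidefinite. The function $\mu$ increases from $0$ to a finite limit $\mu_\infty$. There is $C=C(p)$ such that, for all $t\ge s$,
\[
|R(t,s)|\le e^{C(t-s)},\qquad 2p\,(1-Q(t,s))\le(t-s)(\mu(t)-\mu(s))\le C(t-s)^2 .
\]
\end{lem}

Write $R[f](t)=\int_0^tR(t,a)f(a)\dd a$. By the equation for $R$, the solution of $\dot y=\cL y+f$ is $y=R(\cdot,0)y(0)+R[f]$. Applied to the equation for $Q$, this gives first $Q(t,0)=R(t,0)$ and then
\begin{equation}\label{eq:fixed}
Q(t,s)=R(t,0)R(s,0)+p\int_0^t\!\!\int_0^sR(t,a)R(s,a')Q(a,a')^d\dd a'\dd a .
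\end{equation}
In particular, the Gaussian process $g=R(\cdot,0)\gamma+R[\xi]$ has covariance $Q$ and satisfies $\dot g-\cL g=\xi$.

\begin{lem}\label{lem:memory}
We have $Q>0$, and $R(t,s)\ge e^{-\mu_\infty(t-s)}$ for $t\ge s$. For every $s$, $Q(t,s)\to0$ as $t\to\infty$.
\end{lem}

\begin{proof}
\emph{Step 1: positivity.} Suppose that $Q\ge0$ on $[0,t_*]^2$. For $s\le t\le t_*$ we then have $\partial_tR\ge-\mu_\infty R$ as long as $R(\cdot,s)$ has stayed nonnegative, which gives the lower bound on $R$. By~\eqref{eq:fixed}, $Q\ge e^{-2\mu_\infty t_*}$ on $[0,t_*]^2$. By continuity, $t_*$ can be taken arbitrarily large.

\emph{Step 2: $\mu_\infty\ge2\sqrt{pd}$.} By Lemma~\ref{lem:CK}, $Q(s+a,s)\to1$ as $s\to\infty$, locally uniformly in $a$. Let $D_t(a)=\sup_{s,s'\ge t}|R(s+a,s)-R(s'+a,s')|$. For bounded $a$, the equation for $R$ gives $D_t(a)\le o(1)+C\int_0^aD_t$ as $t\to\infty$. By Gr\"onwall's inequality, $R(s+a,s)$ converges locally uniformly to a function $\bar R(a)\ge0$, and
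\[
\bar R'=-\mu_\infty\bar R+pd\,\bar R*\bar R,\qquad\bar R(0)=1 .
\]
Fatou's lemma in the definition of $\mu$ shows that $\chi=\int_0^\infty\bar R$ is finite. Then $\bar R'$ is integrable and $\bar R\to0$. Integrating the equation gives $-1=-\mu_\infty\chi+pd\chi^2$. Hence $\mu_\infty=\chi^{-1}+pd\chi\ge2\sqrt{pd}$.

\emph{Step 3: an upper bound with a remainder.} Set $Q_{-1}=0$, and let $Q_{k+1}$ be the right-hand side of~\eqref{eq:fixed} with $Q_k$ in place of $Q$. By induction $0\le Q_k\le Q\le1$ pointwise. Since $Q^d-Q_k^d\le d(Q-Q_k)$, iterating the integral inequality shows that $Q_k\to Q$ locally uniformly. By induction and the Schur product theorem, the kernels $Q_k-Q_{k-1}$ and
\[
G_k=Q_k^d-Q_{k-1}^d=(Q_k-Q_{k-1})\sum_{n=0}^{d-1}Q_k^{n}Q_{k-1}^{d-1-n}
\]
are positive semidefinite for $k\ge0$. Fix $t$ and let $q_k=Q_k(t,t)$, which increases from $q_{-1}=0$ to $1$. For $k\ge0$ we have $q_{k+1}-q_k=p\iint R(t,a)R(t,a')G_k(a,a')\dd a'\dd a$. The Cauchy--Schwarz inequality for $G_k$ therefore gives
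\[
\mu(t)=p^2\sum_{k\ge0}\int_0^tR(t,a)G_k(t,a)\dd a\le p^{3/2}\sum_{k\ge0}\sqrt{(q_k^d-q_{k-1}^d)(q_{k+1}-q_k)} .
\]
Let $\phi(q)=(d\,q^{d-1})^{1/2}$, so that $q_k^d-q_{k-1}^d\le\phi(q_k)\int_{q_{k-1}}^{q_k}\phi$. The $k$th square root is then at most $\frac12\int_{q_{k-1}}^{q_k}\phi+\frac12\phi(q_k)(q_{k+1}-q_k)$. Since $p^{3/2}\int_0^1\phi=2\sqrt{pd}$ and $\phi(0)=0$, summing gives
\[
\mu(t)\le2\sqrt{pd}-\frac{p^{3/2}}2\sum_{k\ge-1}\int_{q_k}^{q_{k+1}}\big(\phi(q)-\phi(q_k)\big)\dd q .
\]

\emph{Step 4: conclusion.} By Step 2 the last sum tends to $0$ as $t\to\infty$. Since $d\ge2$, the function $\phi$ is strictly increasing, so each gap $q_{k+1}-q_k$ tends to $0$. Thus $Q_k(t,t)\to0$ for every $k$. Both $Q_k$ and $Q-Q_k$ are positive semidefinite, whence
\[
Q(t,s)\le Q_k(t,t)^{1/2}+\big(1-Q_k(s,s)\big)^{1/2}.
\]
Let $t\to\infty$ and then $k\to\infty$.
\end{proof}

\subsection{Finiteness of the clocks}

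\begin{lem}\label{lem:clocks}
\leavevmode
\begin{itemize}
\item[(a)] For every $\nu>0$, the time $\zeta=\zeta(\nu;\gamma,\xi)$ is almost surely finite and its law has no atoms. Moreover, $\PP(\zeta\le t\mid\gamma)>0$ for every $t>0$.
\item[(b)] Almost surely $\inf\{t:\xi(t)\ge0\}=\inf\{t:\xi(t)>0\}<\infty$. The law of this time has no atoms in $(0,\infty)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $Y$ be a continuous centered Gaussian process. Let $\psi_t$ be functions of bounded Cameron--Martin norm that tend to $0$ pointwise as $t\to\infty$. We claim that, for every Borel set $A$ of paths,
\begin{equation}\label{eq:shift}
\mathbf 1_A(Y+\psi_t)\to\mathbf 1_A(Y)\quad\text{in }L^1 .
\end{equation}
This is clear if $\mathbf 1_A$ is replaced by a bounded continuous function $H$ of finitely many coordinates. Such functions are dense in $L^2$. By the Cameron--Martin formula and the Cauchy--Schwarz inequality, $\E|(\mathbf 1_A-H)(Y+\psi_t)|\le C\|(\mathbf 1_A-H)(Y)\|_{L^2}$ uniformly in $t$, which proves the claim. By Lemma~\ref{lem:memory}, we may use~\eqref{eq:shift} for $g$ with any fixed multiple of $Q(t,\cdot)$, and for $\xi$ with any fixed multiple of $Q(t,\cdot)^d$.

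\emph{Finiteness of $\zeta$.} Equation~\eqref{eq:U} is equivalent to $U=g+\nu R[U^d]$. Let $A$ be the set of continuous inputs $g$ for which this integral equation has a global solution. Choose $\varrho\in(0,1]$ such that $Q(t,s)\ge\frac12$ for $|t-s|\le\varrho$. By comparison with $y'=cy^d$, there is $L$ such that no continuous $y\ge0$ satisfies
\begin{equation}\label{eq:blow}
y(s)\ge L+2^{1-d}\nu e^{-\mu_\infty}\int_t^sy^d\qquad\text{for all }s\in[t,t+\varrho].
\end{equation}

Let $p$ be even. Suppose that $g$ and $g+2LQ(t,\cdot)$ both lie in $A$, with solutions $U$ and $\tilde U$. Then $y=\tilde U-U=2LQ(t,\cdot)+\nu R[\tilde U^d-U^d]$. Since $Q$ and $R$ are positive and $d$ is odd, $y$ has no first zero, so $y>0$. As $\tilde U^d-U^d\ge2^{1-d}y^d$, the function $y$ satisfies~\eqref{eq:blow}, a contradiction. By~\eqref{eq:shift},
\[
\PP(g\in A)=\lim_{t\to\infty}\PP\big(g\in A,\ g+2LQ(t,\cdot)\in A\big)=0 .
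\]

Let $p$ be odd, so that $U^d\ge0$. If $g\ge-L'$ on $[t,t+\varrho]$, a global solution with input $g+2(L+L')Q(t,\cdot)$ would satisfy~\eqref{eq:blow}. Since $\E(g(s)-g(s'))^2\le C(s-s')^2$, the expectation of $\max_{[t,t+\varrho]}|g|$ is bounded uniformly in $t$. So~\eqref{eq:shift} gives $\PP(g\in A)\le C/L'$ for every $L'>0$.

\emph{Small values of $\zeta$.} Write
\begin{equation}\label{eq:split}
\xi=\xi(0)Q(\cdot,0)^d+\xi^\perp,
\end{equation}
where $\xi^\perp$ is independent of $\xi(0)$. Increasing $\xi(0)$ adds to $g$ a multiple of $R[Q(\cdot,0)^d]$, which is positive on $(0,\infty)$. Fix $\gamma$ and $\xi^\perp$. The two deterministic arguments above, run on $[t/2,t]$, show that the set of values of $\xi(0)$ for which $\zeta>t$ is bounded above. Hence $\PP(\zeta\le t\mid\gamma)>0$.

\emph{Absence of atoms.} Fix $\xi$ and suppose that $\zeta<\infty$, so that $U$ is unbounded on $[0,\zeta)$. When $|U|$ is large and equal to its running maximum, $\dot U=\nu U^d+O(|U|)$. So at the first passage of $|U|$ through a high level we have $U^p>0$, and $|U|$ increases from then on. It follows that
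\[
U(t)^{d-1}\sim\big(\nu(d-1)(\zeta-t)\big)^{-1}\qquad\text{as }t\uparrow\zeta .
\]
Suppose that two initial values $\gamma<\tilde\gamma$ give the same finite $\zeta$ and the same final sign. The integral term of $\cL$ has a positive kernel. Hence $y=\tilde U-U$ stays positive, and near $\zeta$,
\[
\frac{\dot y}y\ge\nu\,\frac{\tilde U^d-U^d}{\tilde U-U}-\mu_\infty=\frac{d+o(1)}{(d-1)(\zeta-t)} .
\]
Thus $y\ge(\zeta-t)^{-d/(d-1)+o(1)}$, which contradicts $y\le|U|+|\tilde U|$. So each finite value of $\zeta$ arises from at most two values of $\gamma$. This proves (a).

\emph{Proof of (b).} Apply~\eqref{eq:shift} to $\xi$, the set of nonpositive paths and $\psi_t=L'Q(t,\cdot)^d$. As $\xi$ has constant variance, $\PP(\sup\xi\le0)\le\PP(\xi(0)\le-L')$ for every $L'$. This gives finiteness. If the two infima differ, then $\max_{[0,q]}\xi=0$ for some rational $q$. This has probability zero, because by~\eqref{eq:split} the maximum is strictly increasing in $\xi(0)$. Finally, an atom at $t>0$ would require $\PP(\xi(t)=0)>0$.
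\end{proof}

\subsection{Evolution equations for the correlations}

In this subsection we assume (C0), that $\kappa\ge\kappa_0$, and that $N$ is large. By~\eqref{eq:flow},
\begin{align}
\dot m_{ij}&=\lambda_j\ip{v_i}{F(x_j)}+B_{ij}-\sum_l\Lambda_{lj}m_{il}\label{eq:m1}\\
&=\mathsf N_{ij}+B_{ij}-\frac12\sum_{k,l}m_{il}\,(m_{kl}B_{kj}+m_{kj}B_{kl}),\label{eq:m2}
\end{align}
where $\mathsf N_{ij}=\lambda_j\ip{v_i}{F(x_j)}-\sum_l\Lambda^0_{lj}m_{il}$. Suppose that the entries of row $k$ and column $l$ other than $m_{kl}$ have modulus at most $\rho$. Collecting terms in~\eqref{eq:m2} gives
\begin{equation}\label{eq:diag}
\dot m_{kl}=\mathsf N_{kl}+\vartheta B_{kl}-\frac12\sum_{i\ne k,\,j\ne l}m_{kj}m_{il}B_{ij}+O(\beta\rho^p).
\end{equation}
Here $\vartheta=1-\frac12m_{kl}^2-\frac12\sum_jm_{kj}^2$ lies in $[\frac12(1-m_{kl}^2),1]$, because $\sum_jm_{kj}^2\le1$.

Given a matching $\cP$, set $\sfb=\sum_{(i,j)\notin\cP}|B_{ij}|$. For $(k,l)\in\cP$, set
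\[
E_l=|x_l-v_k|,\qquad y_l=\frac{\beta E_l}{\kappa\sigma^d}.
\]
By orthogonality, the other entries of row $k$ and column $l$ have modulus at most $E_l$. Since $\kappa/\beta\le N^{-1/2}$, we also have
\begin{equation}\label{eq:Ey}
E_l\le Cy_l\,\sigma N^{-1/2},\qquad\beta E_l^2\le Cy_l^2\,\kappa\sigma^dN^{-1/2}.
\end{equation}

\begin{lem}[Stability of recovered spikes]\label{lem:stable}
There are $c_1,C_1>0$ such that the following holds for all small $c_0$. If $E_l\le c_0$ for all $(k,l)\in\cP$, then $\dot y_l\le-(2c_1\beta-C_1\sfb)\,y_l$ whenever $y_l\ge C_1$. If moreover all entries outside $\cP$ have modulus at most $c_0$, then $\dot y_l\le-c_1\beta y_l$ whenever $y_l\ge C_1$.
\end{lem}

\begin{proof}
We use~\eqref{eq:diag} with $\rho=E_l$. Since $F(x_l)\perp x_l$ and $\Lambda^0_{ll}=0$, we have $|\mathsf N_{kl}|\le CE_l$. Since $E_l^2=2(1-m_{kl})$, we have $\vartheta B_{kl}\ge c\beta E_l^2$. The terms of the sum with $(i,j)\notin\cP$ are $O(\sfb E_l^2)$.

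If $(i,j)\in\cP$, then $B_{ij}>0$, and $\ip{x_l}{x_j}=0$ gives $m_{kj}+m_{il}=-\ip{x_l-v_k}{x_j-v_i}$. Hence $m_{kj}m_{il}\le\frac14(m_{kj}+m_{il})^2\le c_0^2E_l^2$.

For small $c_0$, the identity $E_l\dot E_l=-\dot m_{kl}$ now yields $\dot E_l\le-(c\beta-C\sfb)E_l+C$ when $E_l>0$. By~\eqref{eq:sigma}, $\dot y_l\le-(c\beta-C\sfb-C\kappa)y_l+C\beta$. The first claim follows because $\kappa=o(\beta)$. The second follows from $\sfb\le Cc_0^d\beta$.
\end{proof}

For a column $j$ that is free for $\cP$, define
\[
\varphi_j=\sum_i|B_{ij}|+\sum_l|\Lambda_{lj}|,\qquad
\sfn_j=\sum_i|\ip{v_i}{F(x_j)}|+\sum_l|\Lambda^0_{lj}|,\qquad
\sfq_j=\sum_{(k,l)\in\cP}|B_{kl}m_{kj}| .
\]
Let $\varphi,\sfn,\sfq$ be their sums over the free columns. Let $\sfb'$ be the part of $\sfb$ coming from entries whose row or column is not free. Note that $|f_j|\le\varphi_j$.

\begin{lem}[Total force on the free columns]\label{lem:force}
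Suppose that on some time interval all entries outside $\cP$ have modulus at most $w\le c_0$, where $c_0$ is small enough. Suppose also that $m_{kl}\ge0$ and $\int B_{kl}\mathbf 1\{m_{kl}\le\frac12\}\le C$ for all $(k,l)\in\cP$. Then, for every free column $j$,
\begin{align}
\dot m_{kj}&=-\tfrac12m_{kl}B_{kl}\,m_{kj}+O(\sfn+\sfb+w\sfq)&&\text{if }(k,l)\in\cP,\label{eq:off1}\\
\dot m_{ij}&=B_{ij}+O(\sfn+w\sfb+w\sfq)&&\text{if the row $i$ is free}.\label{eq:off2}
\end{align}
Moreover, over this interval, $\int(\varphi+\sfq)\le Cw+C\int(\sfn+\sfb')$.
\end{lem}

\begin{proof}
The two equations are read off from~\eqref{eq:m2}. Multiply~\eqref{eq:off1} by the sign of $m_{kj}$ and integrate. This bounds $\int m_{kl}B_{kl}|m_{kj}|$ by $Cw+C\int(\sfn+\sfb+w\sfq)$. The times at which $m_{kl}\le\frac12$ contribute at most $Cw$ to $\int B_{kl}|m_{kj}|$. For small $c_0$ we obtain $\int\sfq\le Cw+C\int(\sfn+\sfb)$.

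If $p$ is odd, then $B_{ij}\ge0$ and we integrate~\eqref{eq:off2}. If $p$ is even, we first multiply it by the sign of $m_{ij}$. In both cases $\int(\sfb-\sfb')\le Cw+C\int(\sfn+w\sfb+w\sfq)$. For small $c_0$ the two bounds give $\int(\sfb+\sfq)\le Cw+C\int(\sfn+\sfb')$. Finally, $\varphi\le C(\sfn+\sfb+\sfq)$ by the definition of $\Lambda$.
\end{proof}

From now on $c_0\in(0,\frac12)$ is fixed so that both lemmas hold.

\section{Proof of main results}\label{sec:proofs}

\subsection{Sequential elimination}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:elim}}]
Constants may depend on $p,r,(\lambda_i),\kappa_0$ and $T$, and all estimates are uniform in $\kappa\ge\kappa_0$. When $p$ is even, changing the sign of a spike affects neither the flow nor the statement. So we may assume that the selected correlations are positive.

Let $\Phi_n(t)=\sum_j\int_0^t\varphi_j$, where the sum runs over the columns that are free for $\cP_n$. We construct times $s_n\in[t_n,t_{n+1})$ by induction, such that
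\begin{equation}\label{eq:ind}
\Phi_n(s_n)\le C\eta,\qquad y_j(s_n)\le C\quad\text{for all columns $j$ of }\cP_n .
\end{equation}
By (C1) we may take $s_0=0$.

\emph{Step 1: between two selections.} Assume~\eqref{eq:ind}, and let $t'\ge t_{n+1}$ be the first time at which an entry of $\cA_n$ has modulus $c_0$. By Lemma~\ref{lem:stable} and continuity, $y_j\le C$ on $[s_n,t']$ for the columns of $\cP_n$. This uses only (C0), so it also holds beyond time $T+1$.

Now let $s_n\le t\le t'\wedge(T+1)$, and set
\[
w(t)=\sup_{[s_n,t]}\ \max_{(i,j)\notin\cP_n}|m_{ij}| .
\]
By~\eqref{eq:Ey} and~\eqref{eq:sigma}, $\int_{s_n}^t\sfb'\le CN^{-1/2}$. By~\eqref{eq:flow} and Gr\"onwall's inequality, $|x_j-z_j|\le C\Phi_n$ for every free column. Every other column is within $CN^{-1/2}$ of a spike. So (C0) and (C1) give $\sfn\le C(\theta+\Phi_n)$. Lemma~\ref{lem:force} then yields $\Phi_n(t)\le C(\eta+w(t))+C\int_{s_n}^t\Phi_n$. Since $w$ is nondecreasing, we conclude that
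\begin{equation}\label{eq:step1}
\Phi_n(t)+\sfn(t)+\max_{j\text{ free}}|x_j(t)-z_j(t)|\le C(\eta+w(t)).
\end{equation}
Up to time $t_{n+1}$ the right-hand side is at most $C\eta$.

\emph{Step 2: the transition.} Suppose that $t_{n+1}\le T$ and that the pair $(k,l)$ is selected cleanly. In Steps 2 and 3, $\sfn$ still refers to $\cP_n$, while $\sfb$, $\sfq$ and $\varphi$ refer to $\cP_{n+1}$. Set
\[
m=m_{kl},\quad\bar\sigma=\sigma(t_{n+1}),\quad\rho=2\theta\bar\sigma,\quad
\Delta=\frac1{\beta(\eta\bar\sigma)^{d-1}},\quad\Delta'=\eta\bar\sigma\Delta\log\frac N{\bar\sigma}.
\]
We have $m(t_{n+1})=\eta\bar\sigma$ and $\kappa\bar\sigma^{d-1}\Delta=\omega^{-2(d-1)}\le\omega^{-2}$. So~\eqref{eq:sigma} gives
\begin{equation}\label{eq:Delta}
\Delta\le\kappa\bar\sigma^d\Delta\le\omega^{-2}\bar\sigma,\qquad\Delta\le\omega^{-2}(t_{n+1}+1/\kappa),\qquad\eta\Delta+\Delta'=o(\rho),\qquad\Delta'=o(\Delta).
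\end{equation}
In particular $\sigma=(1+o(1))\bar\sigma$ on $[t_{n+1},t_{n+1}+C\Delta]$, and this interval lies in $[0,T+1]$. We work from time $t_{n+1}$ for as long as
\begin{equation}\label{eq:boot}
|m_{ij}|\le\rho\quad\text{for }(i,j)\notin\cP_{n+1},\qquad y_j\le\omega\quad\text{for the columns $j$ of }\cP_n .
\end{equation}
At time $t_{n+1}$ these bounds hold with $\rho/2$ and $C$ in place of $\rho$ and $\omega$.

The first phase lasts until $E_l=c_0/2$. Consider a time in this phase at which $m$ equals its running maximum since $t_{n+1}$. Then $\sfn\le C(\eta+m)$, by~\eqref{eq:step1} if $m\le c_0$ and by (C0) otherwise. In~\eqref{eq:diag} we have $\vartheta\ge c$ and $|\mathsf N_{kl}|\le C\sfn$. The terms with $(i,j)\in\cP_n$ are $O(\beta E_j^2)=O(\eta\kappa\bar\sigma^d)$ by~\eqref{eq:Ey}. The remaining errors are $O(\beta\rho^p)$. All these errors are $o(\beta m^d)$, because
\[
\beta m^{d-1}\ge\Delta^{-1}\ge c\,\omega^2,\qquad\beta m^d\ge\omega^2\eta\,\kappa\bar\sigma^d\ge\omega^2\eta,\qquad\rho=o(m).
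\]
Hence $m$ increases throughout the first phase, with $c\beta m^d\le\dot m\le C\beta m^d$. This phase lasts at most $C\Delta$, and over it
\[
\int B_{kl}\le C,\qquad\int m\dd t\le\frac C\beta\int_{\eta\bar\sigma}^1m^{1-d}\dd m\le C\Delta' .
\]

In the second phase Lemma~\ref{lem:stable} applies to $\cP_{n+1}$. So $y_l$ decreases at rate $c_1\beta$ until it reaches $C_1$, and we call that time $s_{n+1}$. Initially $y_l\le CN^{(d-1)/2}\bar\sigma^{-d}$, so this phase lasts at most $C\beta^{-1}\log(N/\bar\sigma)\le C\Delta'$. During it $\sfn\le C$. Over both phases together, we therefore have
\begin{equation}\label{eq:small}
\int\sfn\le C(\eta\Delta+\Delta')=o(\rho),\qquad\int\sfb\le C\beta\rho^d\Delta=C\rho\,(2/\omega)^{d-1}=o(\rho).
\end{equation}

\emph{Step 3: the bounds~\eqref{eq:boot} persist.} For the columns $j$ of $\cP_n$, apply Lemma~\ref{lem:stable} to $\cP_n$ in the first phase, where $\int(\sfb+B_{kl})\le C$, and to $\cP_{n+1}$ in the second. This gives $y_j\le C$. By~\eqref{eq:Ey}, the other entries in the rows and columns of $\cP_n$ are $o(\rho)$.

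Next, Lemma~\ref{lem:force} for $\cP_{n+1}$ with $w=\rho$, together with~\eqref{eq:small}, gives
\begin{equation}\label{eq:impulse}
\int(\varphi+\sfq)\le C\rho
\end{equation}
over the transition. By~\eqref{eq:off1}, \eqref{eq:off2} and~\eqref{eq:small}, the modulus of an entry in a column that is free for $\cP_{n+1}$ grows by at most $o(\rho)$.

It remains to treat $m_{il}$ for a free row $i$. For a column $j$ of $\cP_n$, the definition of $\Lambda$ gives $|\Lambda_{jl}|\le C(1+\beta E_j)\le C\kappa\bar\sigma^d$. With~\eqref{eq:Delta} and~\eqref{eq:impulse}, this shows that
\begin{equation}\label{eq:Lam}
\sum_{j\ne l}\int|\Lambda_{jl}|\le C\omega^{-2}
\end{equation}
over the transition. Also $\Lambda_{ll}=\beta\lambda_l\sum_i\lambda_im_{il}^p\ge0$, since the term $i=k$ dominates. By~\eqref{eq:m1}, $|m_{il}|$ grows by at most $C\int(\sfn+\sfb)+C\rho\omega^{-2}=o(\rho)$.

So~\eqref{eq:boot} holds with strict inequalities up to time $s_{n+1}$. Since $\rho<\eta\sigma$ there, we have $s_{n+1}<t_{n+2}$. Now~\eqref{eq:ind} for $n+1$ follows from~\eqref{eq:step1} and~\eqref{eq:impulse}. This completes the induction. Part (a) follows from~\eqref{eq:Ey} and~\eqref{eq:Delta}.

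We record one more property of the transition. Let $\Pi$ be the projection onto the orthogonal complement of $x_l(t_{n+1})$ and $v_k$. By~\eqref{eq:flow} and $\Lambda_{ll}\ge0$,
\[
\frac{\mathrm d}{\mathrm dt}|\Pi x_l|\le C+\sfb+\sum_{j\ne l}|\Lambda_{jl}| .
\]
So $|\Pi x_l|\le C\omega^{-2}$ by~\eqref{eq:Delta}, \eqref{eq:small} and~\eqref{eq:Lam}. The unit vectors $x_l(t_{n+1})$ and $v_k$ are almost orthogonal, and the first is within $C\eta$ of $z_l(t_{n+1})$. Hence, with bounded coefficients $a_1,a_2$,
\begin{equation}\label{eq:plane}
x_l(s)=a_1(s)z_l(t_{n+1})+a_2(s)v_k+O(\omega^{-2})\qquad\text{for }s\in[t_{n+1},s_{n+1}].
\end{equation}

\emph{Step 4: proof of (b).} Let $(i,j)\in\cA_n$ and $t\le t_{n+1}\wedge T$. We know that $\int_0^t\varphi_j\le C\eta$ and $|x_j-z_j|\le C\eta$. Taylor's formula and Duhamel's formula give
\begin{align*}
x_j(t)&=z_j(t)+\int_0^tJ_j(t,s)f_j(s)\dd s+O(\eta^2),\\
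\lambda_jF(x_j(t))&=\dot z_j(t)+\int_0^t\partial_tJ_j(t,s)f_j(s)\dd s+O(\eta^2).
\end{align*}
Let $A=\partial_t^\iota J_j(t,s)$ with $\iota\in\{0,1\}$, and consider any column $l$. Outside its own transition, $x_l(s)$ is within $C\eta$ of $z_l(s)$ or of a spike $v_k$ with $k\ne i$. Then $|\ip{v_i}{Ax_l(s)}|\le C\eta$ by (C2). During its transition, $|\ip{v_i}{Ax_l(s)}|\le C\omega^{-2}$ by~\eqref{eq:plane} and (C2), while $\int|\Lambda_{lj}|\le C\theta$ by~\eqref{eq:impulse}. Using (C2) also for the terms $B_{kj}v_k$ of $f_j$, we get
\[
\int_0^t\ip{v_i}{Af_j(s)}\dd s=\int_0^t\partial_t^\iota R_j(t,s)B_{ij}(s)\dd s+O(\eta^2+\theta\omega^{-2}).
\]
We have $\sqrt N(\eta^2+\theta\omega^{-2})\le2/\omega$. Setting $S(t)=\sqrt N\int_0^tR_j(t,s)B_{ij}(s)\dd s$ and using $\partial_tR_j=\cL_jR_j$, we obtain
\[
u=g^N_{ij}+S+O(1/\omega),\qquad\sqrt N\lambda_j\ip{v_i}{F(x_j)}=\dot g^N_{ij}+\cL_jS+O(1/\omega).
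\]
Since $\cL_j$ is bounded on $C[0,T]$, the last expression equals $\xi^N_{ij}+\cL_ju+O(1/\omega)$. Inserting this into~\eqref{eq:m1} gives the equation in~\eqref{eq:scalar}, with $e_2=-\sqrt N\sum_l\Lambda_{lj}m_{il}$.

Finally, $|m_{il}|\le\eta\sigma$ on $[0,t]$ for every $l$. Before column $l$ is selected this holds by definition, during its transition by~\eqref{eq:boot}, and afterwards by~\eqref{eq:Ey}. Therefore $\int|e_2|/\sigma\le\omega^2\int\varphi_j\le C\omega^2\eta\le C/\omega$.
\end{proof}

\subsection{Escape times}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:escape}}]
In this proof we write $\nu=\lambda_i\lambda_j$, $\gamma=\gamma_{ij}$, $\xi=\lambda_j\xi_{ij}(\lambda_j\cdot)$, $\tau=\tau_{ij}$ and $\bar t=\bar t_N$. We assume that $\gamma\ne0$, that $\xi(0)\ne0$, and that the almost sure statements of Lemma~\ref{lem:clocks} hold.

Replace $u(t)$ by $u(t)+\int_t^{\bar t}e_2$. Since $\sigma$ is decreasing, this changes $u(t)$ by $o(\sigma(t))$, which affects only the value of $L$. As $\kappa\sigma^d\ge1$, we now have, uniformly on $[0,\bar t]$,
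\begin{equation}\label{eq:sc2}
\dot u=\nu\kappa u^d+\cL_ju+\xi+o(1)\,\kappa(|u|^d+\sigma^d).
\end{equation}

\emph{Step 1: after a high level is reached.} For large $L$, let $t_L$ be the first time at which $|u|=L\sigma$, with $t_L=\bar t$ if there is none. Consider a time at which $|u|/\sigma$ is at least $L$ and equals its running maximum. By~\eqref{eq:sigma},
\[
|\cL_ju|+|\xi|+|u\dot\sigma/\sigma|\le C\kappa\sigma^{d-1}|u|\le CL^{1-d}\kappa|u|^d .
\]
So both $\dot u$ and $\sigma\frac{\mathrm d}{\mathrm dt}(u/\sigma)$ equal $\nu\kappa u^d$ up to a factor in $[\frac12,\frac32]$. When the level $L$ is first reached, this forces $u^p>0$. From then on $|u|/\sigma$ increases, which proves (iii). Moreover $|u|^{1-d}$ decreases at rate at least $c\kappa$, so~\eqref{eq:sigma} gives
\[
\bar t\le t_L+CL^{1-d}(t_L+1/\kappa).
\]
Since $\tau\ge c/\kappa$, it remains to prove that, for every large $L$ and all large $N$,
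\begin{equation}\label{eq:goal}
\bar t\wedge(1-\varepsilon)\tau\le t_L\le(1+\varepsilon/2)\tau .
\end{equation}

\emph{Step 2: $\kappa_\infty<\infty$.} Here $\sigma$ is bounded above and below. Let $U$ solve~\eqref{eq:U} with data $(\kappa_\infty\lambda_i;\gamma_{ij},\xi_{ij})$. By~\eqref{eq:sc2} and Gr\"onwall's inequality, $u-U(\lambda_j\cdot)\to0$ uniformly on $[0,t_L\wedge\tau']$ for every $\tau'<\tau$. The function $U(\lambda_j\cdot)$ is bounded on $[0,(1-\varepsilon)\tau]$ and unbounded on $[0,\tau)$. This gives~\eqref{eq:goal}.

\emph{Step 3: $\kappa\to\infty$ and $\gamma^p>0$.} Let $\delta=\kappa^{-1/d}$. Since $\sigma\ge\delta$, we have $\sigma\le\delta\kappa\sigma^d$, and hence $\int_0^T\sigma\le C\delta$. So on $[0,t_L]$, whatever the sign of $\gamma$,
\begin{equation}\label{eq:sc3}
\dot u=\nu\kappa u^d+\xi+o(\kappa\sigma^d).
\end{equation}
The function $y(s)=u(s/\kappa)$ satisfies $y'=\nu y^d+o(1)$, and $\sigma(s/\kappa)\to(1+s)^{-1/(d-1)}$. The solution of $y'=\nu y^d$ with $y(0)=\gamma$ explodes at time $\kappa\tau$. We conclude as in Step 2.

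\emph{Step 4: $\kappa\to\infty$, $p$ odd and $\gamma<0$.} Let $\sigma_0(t)=(1+\kappa t)^{-1/(d-1)}$, so that
\[
-\dot\sigma_0=\frac{\kappa\sigma_0^d}{d-1},\qquad\frac{\sigma_0(\delta s)}\delta=(\delta^{d-1}+s)^{-\frac1{d-1}} .
\]
Fix $c_2\in(0,|\gamma|)$ with $\nu c_2^{d-1}\le\frac1{2(d-1)}$. Then fix $s_*>0$ so small that, on $[0,s_*\delta]$ and for large $N$, we have $\sigma\le2\sigma_0$ and $|\xi|\le\frac14c_2|\dot\sigma_0|$. If $u=-c_2\sigma_0$ at a time in this interval, then~\eqref{eq:sc3} gives $\dot u\le(\frac34+o(1))c_2|\dot\sigma_0|<-c_2\dot\sigma_0$. Hence
\begin{equation}\label{eq:barrier}
u\le-c_2\sigma_0\qquad\text{on }[0,t_L\wedge s_*\delta].
\end{equation}
By (iii), the level $L$ can only be reached with $u>0$. In particular $t_L\ge\bar t\wedge s_*\delta$.

Suppose that $\xi(0)>0$. Let $y(s)=u(\delta s)/\delta$ and $\Psi(y)=\int_{-\infty}^y(\nu x^d+\xi(0))^{-1}\dd x$, so that $\Psi(\infty)=\tau/\delta$. Fix $s'\in(0,s_*)$. We may assume that $t_L\ge s'\delta$, since otherwise $t_L=\bar t$ and~\eqref{eq:goal} is clear for small $s'$. By~\eqref{eq:barrier}, $0\le\Psi(y(s'))\le Cs'$, with $C$ independent of $L$. For bounded $s\in[s',t_L/\delta]$, equation~\eqref{eq:sc3} gives $\frac{\mathrm d}{\mathrm ds}\Psi(y)=1+o(1)$, and so
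\[
|\Psi(y(s))-s|\le Cs'+o(1).
\]
Take $s'$ small in terms of $\varepsilon$. The upper bound in~\eqref{eq:goal} follows from $\Psi(y)<\Psi(\infty)$. For $s\le(1-\varepsilon)\Psi(\infty)$ we get $y(s)\le\Psi^{-1}((1-\varepsilon/2)\Psi(\infty))<L$. Since $\sigma\ge\delta$, this gives the lower bound.

Suppose finally that $\xi(0)<0$. For $t\ge s_*\delta$ we have $\kappa\sigma^d\le C$, so the error in~\eqref{eq:sc3} is $o(1)$. By Lemma~\ref{lem:clocks}(b), $\xi\le-c$ on $[0,(1-\varepsilon)\tau]$. So $u$ cannot reach $0$ on this interval, which gives the lower bound. There is also a fixed interval inside $(\tau,(1+\varepsilon/2)\tau)$ on which $\xi\ge c$. If $t_L$ came after this interval, we would have both $\dot u\ge c/2$ and $|u|\le L\sigma=o(1)$ on it, which is impossible.
\end{proof}

\subsection{Absence of recovery at short times}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
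Let $X=[x_1,\dots,x_r]$, and let $Z$ solve~\eqref{eq:flow} with $\beta=0$ and the same initial frame. Then $Z$ is independent of $V$. Under (C0) it has bounded speed, so averaging over $V$ gives
\[
\E_V\sup_{t\le T_N}\|V^\top Z_t\|\le\E_V\|V^\top Z_0\|+\int_0^{T_N}\E_V\|V^\top\dot Z_t\|\dd t\le CT_NN^{-1/2}.
\]
For $L\ge1$, the supremum is thus at most $LT_NN^{-1/2}$ with probability at least $1-C/L-o(1)$. On this event, and as long as $\|X-Z\|\le N^{-1/2}$,
\[
\frac{\mathrm d}{\mathrm dt}\|X-Z\|\le C\|X-Z\|+C\kappa(LT_N)^dN^{-1/2}.
\]
Hence $\|X-Z\|\le C\kappa L^de^{CT_N}N^{-1/2}$ up to time $T_N$. This is $o(N^{-1/2})$ if the constant in the statement is large enough. Since $M\ge1$ forces $T_N\le C\log N$, all correlations are $o(1)$. Let $L\to\infty$.
\end{proof}

\appendix
\section{Concentration properties of the flow without signal}\label{app}

Let $K=1+N^{-1/2}\sup\ip{\boldsymbol W}{y_1\otimes\dots\otimes y_p}$, where the supremum is over unit vectors. A union bound over a net gives $\PP(K\ge t)\le e^{-cNt^2}$ for $t\ge C(p)$. On the unit ball all derivatives of $h$ are bounded by $CK$. This proves (C0), and shows that $\E e^{CK}$ is bounded in $N$ for every $C$. We write $\tr=N^{-1}\operatorname{Tr}$.

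Let $z$ and $z'$ solve $\dot z=F(z)$, starting from deterministic unit vectors that are either equal or orthogonal. Let $J$ and $J'$ be their linearizations. On a fixed interval $[0,T]$ we consider the observables
\begin{equation}\label{eq:obs}
\ip{z_t}{z'_s},\qquad\ip{\nabla h(z_t)}{z'_s},\qquad\tr J(t,s),\qquad\tr\partial_tJ(t,s).
\end{equation}
They include $ph(z_t)=\ip{\nabla h(z_t)}{z_t}$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:CK}}]
\emph{Concentration.} Perturb $h$ in the direction of a homogeneous polynomial $\tilde h$ of degree $p$, and set $\tilde F(x)=\nabla\tilde h(x)-p\tilde h(x)x$. The first variations are
\begin{align*}
\delta z_t&=\int_0^tJ(t,a)(I-z_az_a^\top)\nabla\tilde h(z_a)\dd a,\\
\delta J(t,s)&=\int_s^tJ(t,a)\big(D\tilde F(z_a)+D^2F(z_a)[\delta z_a]\big)J(a,s)\dd a .
\end{align*}
Also $\|J(t,s)\|\le e^{CK(t-s)}$. Hence each observable is bounded by $Ce^{CK}$, is $Ce^{CK}$-Lipschitz in the time variables, and has gradient in $\boldsymbol W$ of norm at most $Ce^{CK}N^{-1/2}$. The Gaussian Poincar\'e inequality in $L^q$ states that $\|f-\E f\|_{L^q}\le C_q\||\nabla f|\|_{L^q}$. So the observables have fluctuations $O(N^{-1/2})$ in every $L^q$.

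\emph{Integration by parts.} If $\Xi(h)[\cdot]$ is linear, Gaussian integration by parts reads $\E\,\Xi(h)[h]=\E\,(\delta\Xi)(h)[\tilde h]$, where the direction $\tilde h$ is an independent copy of $h$. Thus
\[
\E\ip{\nabla h(z_t)}{z'_s}=\E\ip{\nabla^2\tilde h(z_t)z'_s}{\delta z_t}+\E\ip{\nabla\tilde h(z_t)}{\delta z'_s}.
\]
We average over $\tilde h$ using
\[
\E\big[\nabla\tilde h(x)\nabla\tilde h(y)^\top\big]=N^{-1}\big(p\ip xy^dI+pd\ip xy^{d-1}yx^\top\big)
\]
and its derivative in $x$. Matrices of bounded rank contribute $O(1/N)$. Therefore
\begin{equation}\label{eq:ibp1}
\begin{aligned}
\E\ip{\nabla h(z_t)}{z'_s}={}&pd\,\E\int_0^t\ip{z_t}{z_a}^{d-1}\tr J(t,a)\,\ip{z_a}{z'_s}\dd a\\
&+p\,\E\int_0^s\ip{z_t}{z'_a}^d\tr J'(s,a)\dd a+O(1/N).
\end{aligned}
\end{equation}

Next, $\tr\partial_tJ=\tr(\nabla^2h(z_t)J)-ph(z_t)\tr J+O(e^{CK}/N)$, and
\[
\E\tr(\nabla^2h(z_t)J)=\E\tr(\nabla^3\tilde h(z_t)[\delta z_t]J)+\E\tr(\nabla^2\tilde h(z_t)\,\delta J).
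\]
Each term containing some $\delta z_a$ has the form $\ip\psi{\delta z_a}$. The coordinates of $\psi$ are $\psi_n=N^{-1}\ip{\nabla^\iota\tilde h(z_t)}{A_n}$, where $\iota\in\{2,3\}$ and $A_n$ is a tensor independent of $\tilde h$ with $\|A_n\|_{\mathrm F}\le Ce^{CK}\sqrt N$. The variance of $\ip{\nabla^\iota\tilde h(x)}A$ is at most $C\|A\|_{\mathrm F}^2/N$. So $\E|\psi|^2\le C/N$, and these terms are $O(N^{-1/2})$.

In $D\tilde F(z_a)=\nabla^2\tilde h(z_a)-p\tilde h(z_a)I-pz_a\nabla\tilde h(z_a)^\top$, the second term contributes $O(N^{-1/2})$ because $\E\tilde h(z_a)^2=1/N$. The third has rank one and contributes $O(1/N)$. For the first, differentiating the covariance gives, for unit vectors $x,y$,
\[
\E\tr\big(\nabla^2\tilde h(x)A\nabla^2\tilde h(y)A'\big)=pd\ip xy^{d-1}\tr A\,\tr A'+O(\|A\|\|A'\|/N).
\]
Altogether,
\begin{equation}\label{eq:ibp2}
\E\tr(\nabla^2h(z_t)J(t,s))=pd\,\E\int_s^t\ip{z_t}{z_a}^{d-1}\tr J(t,a)\,\tr J(a,s)\dd a+O(N^{-1/2}).
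\end{equation}

\emph{The limit.} Take $z'=z$. By concentration, the expectations of products in~\eqref{eq:ibp1} and~\eqref{eq:ibp2} factorize up to $O(N^{-1/2})$. So $Q^N(t,s)=\E\ip{z_t}{z_s}$, $R^N=\E\tr J$ and $\mu^N(t)=p\,\E h(z_t)$ satisfy~\eqref{eq:CK}, and the formula for $\mu$, with errors $O(N^{-1/2})$.

Consider two bounded approximate solutions, and let $D(t)$ be their largest difference at times up to $t$. Integrating the equations from the diagonal shows that $D(t)$ is at most $C\int_0^tD$ plus a constant times the errors. By Gr\"onwall's inequality, $(Q^N,R^N)$ converges to a solution of~\eqref{eq:CK}, this solution is unique, and
\begin{equation}\label{eq:rate}
|Q^N-Q|+|R^N-R|+|\partial_tR^N-\partial_tR|=O(N^{-1/2}).
\end{equation}
The stated properties pass to the limit. They follow from the bounds on $h$ and $J$, from $\frac{\mathrm d}{\mathrm dt}h(z_t)=|\dot z_t|^2\le CK^2$, and from $2(1-\ip{z_t}{z_s})\le(t-s)\int_s^t|\dot z|^2$.
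\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:regular}}]
First let $z_0\perp z_0'$, and set $Q^\times(t,s)=\E\ip{z_t}{z'_s}$. By~\eqref{eq:ibp1} and concentration,
\[
|\partial_tQ^\times(t,s)|+|\E\ip{\nabla h(z_t)}{z'_s}|\le C\sup_{[0,t\vee s]^2}|Q^\times|+O(N^{-1/2}),
\]
and the same bound holds for $\partial_sQ^\times$. Since $Q^\times(0,0)=0$, Gr\"onwall's inequality shows that $Q^\times$ and $\E\ip{\nabla h(z_t)}{z'_s}$ are $O(N^{-1/2})$. By Markov's inequality with a high moment on a time grid of mesh $1/N$, all observables~\eqref{eq:obs} are within $\theta/4$ of their means, uniformly in time, with probability $1-o(1)$. The $z_j$ are linear time changes of such flows. So this proves the last bound in (C1). Together with~\eqref{eq:rate}, it also gives $|\tr\partial_t^\iota J_j-\partial_t^\iota R_j|\le\theta/2$ for large $N$, after replacing $\theta/4$ by a smaller multiple of $\theta$ if necessary.

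Now condition on $\boldsymbol W$ satisfying (C0). The remaining quantities in (C1) and (C2) are $C$-Lipschitz functions of $V$ and of the time variables. A $C$-Lipschitz function of a uniform frame deviates from its mean by more than $a$ with probability at most $Ce^{-cNa^2}$, see~\cite[Section 2.1]{Led}. By a union bound on a grid, all these quantities are within $\theta/2$ of their conditional means with probability $1-o(1)$.

The mean of $\ip{v_i}{Av_k}$ is $\delta_{ik}\tr A$, and linear functions of $v_i$ have mean zero. The mean of $\ip{z_j}{\nabla h(v_i)}$ has modulus at most $|\E_v\nabla h(v)|$. For independent uniform unit vectors $v$ and $v'$,
\[
\E|\E_v\nabla h(v)|^2=\E\ip{\nabla h(v)}{\nabla h(v')}\le C\,\E|\ip v{v'}|^d\le C/N .
\]
This proves (C1) and (C2).

Finally, $\ip{z_j(t)}{z_l(s)}\to\delta_{jl}Q(\lambda_jt,\lambda_js)$ in probability. Write $V=\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ is an $N\times r$ standard Gaussian matrix. Since $\Gamma^\top\Gamma/N\to I_r$, the finite-dimensional distributions of $(g^N_{ij})$ converge to those of $(g_{ij}(\lambda_j\cdot))$, where the $g_{ij}$ are independent centered Gaussian processes with covariance $Q$. Under (C0), the conditional second moments of $g^N_{ij}$ and of its first two derivatives are bounded. So the sequence is tight in $C^1[0,T]$. By the remark following~\eqref{eq:fixed}, $(g_{ij}(0),\dot g_{ij}-\cL g_{ij})$ has the law of $(\gamma,\xi)$. The continuous mapping theorem completes the proof.
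\end{proof}

\end{document}
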